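# Opportunistic Scheduling without Receiver Channel Knowledge: A Distributed Algorithm and the Ceiling on Multi-User Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much multi-user diversity survives when the signaling needed to find and identify strong users must pass through the uplink itself. Users fade independently, in independent slots of $T$ symbols. Each user knows its own channel and may observe everything the base station has received. The base station has $r$ antennas and is given no channel state. We consider Rayleigh or Rician users with arbitrary path losses, bounded line-of-sight components and bounded numbers of antennas. For fixed $r$ and fixed total SNR $\rho$, the supremum of the sum capacity over the number of users is
$$r\log\frac{\rho T}{er}+O(T^{-1/10})$$
nats per symbol as $T\to\infty$. A distributed threshold algorithm with $O(\sqrt T)$ feedback bits per slot attains this value, within the same error, once no user holds more than a fraction $e^{-T}$ of $\rho$.

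The converse rests on a coupling that either charges a transmitting user for the rarity of its channel, or reproduces its signal from a small random sample of the users. It also shows that, for every fixed $T$ and $\rho$, the capacity is bounded in the number of users under arbitrary heterogeneous fading laws with a uniformly bounded moment of high enough order.

## 1 Introduction

A base station that serves $K$ fading users can give each slot to those whose channels are at a peak. Under Rayleigh fading the peaks have size $\log K$, so the sum rate grows like $\log\log K$ at fixed total power. Collecting $K$ channel reports is expensive, and distributed algorithms therefore let the strong users select themselves.

Self-selection does not remove all overhead. The receiver must still learn whose message it has heard, and naming one of $K$ users takes $\log K$ nats. For any fixed slot length, this eventually outweighs the gain. A better code might conceivably avoid the cost, for instance by deferring the names or by using feedback to make the users cooperate. This paper asks what the best protocol can achieve when nothing reaches the receiver for free.

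### 1.1 Related Work

Multi-user diversity with centrally known channels goes back to [1], and the capacity region was found in [2]. Power control based on each user's own channel, with a fully informed receiver, was studied in [3]. Threshold access and splitting algorithms were developed in [4, 5].

Our starting point is the work of Kampeas, Cohen and Gurewitz [6]. It analyzes threshold access for heterogeneous MIMO users and adds mini-slots to avoid collisions. Its sequel [7] shows that threshold access with linear receivers has the optimal scaling in $K$. In both, the benchmark grows without bound, and identifying the transmitters is not charged to the rate.

The closest works that count overhead are [8] and [9]. Scarlett, Evans and Dey [8] train uplink users one at a time, and note that a finite coherence time then bounds the rate. Such a scheme compares at most $T$ users, so its rate grows at most like $\log\log T$. Rajanna and Jindal [9] compare dedicated and threshold-based reports in the downlink. They point out that the overhead of naming a user is logarithmic in $K$ and outgrows the diversity gain. Both works evaluate specified schemes.

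An identification cost appears in the capacity of the many-access channel [10], where activity is unrelated to fading and there is no feedback. Limits due to finite coherence time are known when the transmitters also lack channel knowledge [11, 12, 13]. With feedback, independent users can correlate their inputs and obtain a beamforming gain [14, 15]. We know of no earlier converse that determines the many-user limit with both local channel knowledge and feedback.

### 1.2 Main Contribution

We allow every protocol in which each user knows its own present and past channels and all past channel outputs. This includes centralized scheduling with reports sent over the uplink, splitting, timers with a busy signal from the base station, capture, and joint decoding across slots. Users have no direct links to one another. The total SNR $\rho$ and the number $r$ of receive antennas are fixed.

For Rayleigh or Rician users with bounded line-of-sight components and bounded numbers of antennas, we prove that no protocol exceeds $r\log(\rho T/(er))+o(1)$ as $T\to\infty$, uniformly in $K$. A threshold algorithm in the style of [6] attains this ceiling, including its constant, when the power is spread over $e^T$ or more users.

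For equal SNRs, the capacity is $(1+o(1))\,r\log\min\{\log K,T\}$ as $K,T\to\infty$. Thus the classical law holds to first order until the population is exponential in the coherence time, and then growth stops. The converse is derived from a non-asymptotic bound for general heterogeneous fading laws.

Section 2 gives the model. Section 3 presents the algorithm. Section 4 proves the general converse, and Section 5 derives the capacity results. Section 6 concludes.

## 2 Preliminaries

In each slot, the base station receives the $r\times T$ matrix
$$Y=\sum_{i=1}^K H_iX_i+Z.$$
Here $H_i\in\mathbb C^{r\times t_i}$ is the channel of user $i$, $X_i\in\mathbb C^{t_i\times T}$ is its input, and $Z$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Channels are independent across users, i.i.d. across slots, and independent of the noise. Their laws may differ between users and are known to everyone.

Logarithms are natural and $\|\cdot\|$ is the Frobenius norm. We write $g(h)=\|h\|^2$ and $g_i=g(H_i)$.

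### 2.1 Protocols and Capacity

Users have independent uniform messages. Each input symbol of user $i$ may depend on its message, private and common randomness, its own present and past channels, and all earlier received vectors, including those of the current slot. The decoder sees only the outputs and the common randomness.

The expected energy of user $i$ per symbol, averaged over the code, is at most $\rho_i$. Path loss is absorbed into $\rho_i$. Put
$$\rho=\sum_i\rho_i,\qquad K_{\rm eff}=\frac{\rho}{\max_i\rho_i}.$$
The sum capacity $C$ is the supremum of the sum rates achievable with vanishing error probability, for fixed $K$ and $T$, as the number $n$ of slots grows.

### 2.2 Rician Users

We call the users *Rician* if $H_i=\bar H_i+N_i$, where $N_i$ has i.i.d. $\mathcal{CN}(0,1)$ entries, $\|\bar H_i\|\le B$ and $t_i\le t$. Rayleigh fading is the case $B=0$. A Gaussian integral gives, for $0<\varepsilon<1$,
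$$E\,e^{(1-\varepsilon)g_i}=\varepsilon^{-rt_i}e^{(1-\varepsilon)\|\bar H_i\|^2/\varepsilon}\le e^{(rt+B^2)/\varepsilon}.\tag{1}$$

### 2.3 Standard Inequalities

We write $D(\cdot\|\cdot)$ for relative entropy and use
$$\int(\sqrt p-\sqrt{p'})^2\le D(p\|p'),\qquad x\log\frac xy\le x-y+\frac{(x-y)^2}{y}.\tag{2}$$
For any density $Q$, any positive function $\kappa$, and any laws $\pi,\pi'$,
$$I(U;Y)\le E\,D(p_{Y|U}\|Q),\qquad -\log E_\pi\kappa\le -E_{\pi'}\log\kappa+D(\pi'\|\pi).\tag{3}$$
These are the duality bound (see [16]) and the Gibbs variational inequality.

We also use Gallager's random coding bound [17]. Take $N$ codewords of length $T'$ with i.i.d. complex Gaussian entries, on a complex Gaussian channel with signal-to-noise ratio $\mathrm{snr}$. For $0\le s\le1$, nearest-neighbor decoding has mean error probability at most
$$N^s\Big(1+\frac{\mathrm{snr}}{1+s}\Big)^{-sT'}.\tag{4}$$

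## 3 Distributed Algorithm

We use the threshold and mini-slots of [4, 6] once per receive antenna. Selecting users aligned with fixed directions is an idea from [18].

Given a threshold $\tau$, call a user *$j$-good* if the first column $h$ of its channel satisfies
$$|h_j|^2\ge\tau,\qquad\sum_{k\ne j}|h_k|^2\le1/\tau.$$
To send a symbol $x$, such a user transmits $\sqrt\tau\,x/h_j$ from its first antenna. This costs energy at most $|x|^2$. Receive antenna $j$ gets $\sqrt\tau\,x$, and the other antennas together get energy at most $|x|^2/\tau$.

**Proposition 1.** *Fix $r,\rho,d$. Let $\tau\le T^d$ and $\Lambda=\min\{\tau,T\}$. Suppose that every user is $j$-good with probability at least $q>0$ for every $j$, and that $K_{\rm eff}\ge rm$, where $m=\lceil(\log\tau)/q\rceil$. Then the rates $R_i=(\rho_i/\rho)R$ are simultaneously achievable, where, as $\Lambda\to\infty$,*
$$R\ge r\log\frac{\rho\tau}{r}-\frac rT\log\frac1q-O(\Lambda^{-1/4}).\tag{5}$$
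*The base station broadcasts at most $r\lceil\sqrt T\rceil$ bits per slot.*

Put
$$l=\lceil\sqrt\Lambda\rceil,\quad T'=T-rl,\quad\mu=mq,\quad P=\frac{\rho}{r(1+\mu^2/l+\mu/T)}.$$
Note that $\log\tau\le\mu\le\log\tau+1=O(\log\Lambda)$. Each slot has four steps.

1. Common randomness selects exactly $rm$ users, including user $i$ with probability $rm\rho_i/\rho\le1$. To do so, lay intervals of these lengths end to end and take those hit by a uniformly shifted integer lattice. The selected users are shuffled and divided into $r$ lists of length $m$. User $i$ then occupies any given position with probability $\rho_i/\rho$.
2. A $j$-good user on list $j$ becomes a *contender*. It uses a private coin to reduce its probability of contending to exactly $q$.
3. Each list has its own $l$ mini-slots of one symbol. A contender chooses one uniformly and sends $\sqrt P$ there, unless a busy signal has already been issued for its list. The base station issues that signal at the first mini-slot with $\operatorname{Re}y_j\ge\sqrt{\tau P}/2$. The contenders who chose that mini-slot are *winners*.
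4. In the remaining $T'$ symbols, each winner sends a Gaussian codeword of power $P$ that encodes its list position and a data symbol.

The next two subsections prove Proposition 1.

### 3.1 Collision Avoidance

**Claim 1.** *Every list has exactly one winner, except with probability $O(\Lambda^{-1/2}\log^2\Lambda)$. All power constraints hold.*

*Proof.* A list has exactly one winner if it has a contender, no two contenders choose the same mini-slot, and every noise sample in its mini-slots has real part below $\sqrt{\tau P}/2$ in magnitude. These conditions fail with probabilities at most $e^{-\mu}$, $\mu^2/l$ and $le^{-\tau P/4}$, respectively.

The number of winners on a list is at most one plus the number of pairs choosing the same mini-slot. Its mean is therefore at most $1+\mu^2/l$. Contention is symmetric in the positions, whoever occupies them. Hence each position spends mean energy at most
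$$\frac Pm\big(\mu+T(1+\mu^2/l)\big)=\frac{\rho T}{rm}.$$
Multiplying by the probability $rm\rho_i/\rho$ of being listed gives $\rho_iT$. ∎

### 3.2 Throughput Analysis

Let $s=T^{-1/4}$ and $N_0=1+rP/\tau$. Data symbols belong to $\mathbb Z_F$, where
$$F=\Big\lfloor m^{-1}\big(e^{-2s}\tau P/N_0\big)^{T'}\Big\rfloor.$$
If $F=0$, then (5) holds with $R=0$. Otherwise,
$$\frac{\log F}{T}=\log\frac{\rho\tau}{r}-\frac1T\log\frac1q-O(\Lambda^{-1/4}).\tag{6}$$

Each list uses a fresh random codebook with $mF$ words in every slot. Each user has an outer codeword with one symbol of $\mathbb Z_F$ per slot. It adds an independent uniform dither, known to the receiver, and sends the result if it wins.

The receiver decodes list $j$ from antenna $j$ by the nearest-neighbor rule. It assigns the decoded symbol to the user in the decoded position and removes that user's dither. All other users are assigned erasures.

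**Claim 2.** *User $i$ sees a memoryless channel whose capacity per slot is at least*
$$\frac{r\rho_i}{\rho}\Big[\big(1-O(\Lambda^{-1/2}\log^2\Lambda)\big)\log F-\log2\Big].$$

*Proof.* Condition on the channels and on every list having one winner. The interference plus noise at antenna $j$ is i.i.d. Gaussian, has variance at most $N_0$, and is independent of codebook $j$. By (4), decoding fails with probability at most $e^{-T's(2s-\log(1+s))}\le e^{-T's^2}$.

The dithers make the erasures and additive errors independent of all outer codewords and i.i.d. across slots. Given the lists, the decoded position on each list is uniform by symmetry. Thus user $i$ is not erased with probability $r\rho_i/\rho$.

By Claim 1 and the same symmetry, user $i$ wins and is decoded correctly with at least a fraction $1-O(\Lambda^{-1/2}\log^2\Lambda)$ of that probability. Apply Fano's inequality to a uniform input, conditionally on non-erasure. ∎

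Proposition 1 follows from the two claims, (6), and the channel coding theorem applied to each user.

## 4 Heterogeneous Users

We now bound every protocol, for general fading laws. Choose a level $\theta\ge1$. Call a channel $h$ a *peak* if $g(h)>\theta$, and *ordinary* otherwise. Let $\mathcal P$ denote the set of peaks.

**Theorem 1.** *Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\psi(0)=0$. Let $0<\alpha\le1/200$, and suppose that every user satisfies*
$$E\big[g_i\,e^{\psi(g_i)+2};\ g_i>\theta\big]\le\alpha^2.\tag{7}$$
*Put $r'=r(1+r/T)$. For all $a\in(0,1)$, $\varepsilon\in(0,1]$ and $u>0$,*
$$(1-a)(1-\alpha)\,C\le\Phi(\rho),$$
*where*
$$\Phi(\rho)=r'\log\Big[(1+\varepsilon)\Big(\frac\rho{r^2}+\frac{6(1+\theta\rho/a)}{\varepsilon u}\Big)\Big]+\Gamma+900\,\alpha\theta\rho$$
*and*
$$\Gamma=\min\Big\{\sup_{G\ge0}\Big[r'\log(u+G)-\frac{\psi(G)}T\Big],\ \ r'\log\Big(u+\sum_iE[g_i;\,g_i>\theta]\Big)\Big\}.$$

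The first expression in $\Gamma$ does not involve $K$. It says that using a peak of size $G$ costs $\psi(G)$ nats per slot.

The proof distinguishes two kinds of peaks. If the output makes a user's peak much more likely than it was a priori, then the output spends information on describing the fading. Otherwise, many users could explain the same output, and a receiver that knows a small sample of the users can predict it.

### 4.1 Reduction to a Single Slot

Label the users at random, independently of one another and of the protocol. A user is a *monitor* with probability $a$. A user that is not a monitor is a *proxy* with probability $\alpha$, and is *hidden* otherwise.

Once the messages, the randomness and the earlier slots are fixed, each user follows a *strategy* in the sense of Shannon [19]. This is a deterministic rule mapping its current channel and the outputs so far to its next input. Let $v_i(h,y)$ be the value of $H_iX_i$ when $H_i=h$ and $Y=y$. Each column of $v_i(h,y)$ depends on $y$ only through earlier columns.

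Let $O$ consist of the labels and the current channels of the monitors and proxies. We will define a density $Q$ that depends only on $O$ and on the strategies of the monitors and proxies. For all strategies with $\mathcal E=E\sum_i\|X_i\|^2<\infty$, we will prove
$$E\log\frac{p(Y\mid O)}{Q(Y)}\le T\,\Phi(\mathcal E/T).\tag{8}$$

This implies the theorem. Give the decoder side information $\mathcal G$ consisting of the labels, the common randomness, and the messages, private randomness and channels of all monitors and proxies. Let $M$ denote the hidden users' messages. Fano's inequality, averaged over the labels, gives
$$nT(1-a)(1-\alpha)\sum_iR_i\le\sum_{k=1}^nI(M;Y_k\mid\mathcal G,Y^{k-1})+o(n).$$

Let $\mathcal F_k$ contain all messages, all private and common randomness, and all channels and outputs before slot $k$. Replacing $M$ by $\mathcal F_k$ can only increase the $k$th term. The density $Q$ for slot $k$ is determined by $(\mathcal G,Y^{k-1})$. By (3), the term is therefore at most the mean of the left side of (8).

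Given $\mathcal F_k$, the strategies are fixed, while the labels, current channels and noise retain their original law. So (8) applies. Since $\Phi$ is concave and increasing, the sum is at most $nT\Phi(\rho)$.

From now on, the strategies are fixed.

### 4.2 Predicting the Output

Let $S$ specify the monitors, the proxies that are at a peak, and the channels of these two groups. Call all other users *free*, and order them by index. For a free user, let $\xi_i$ indicate that it is a proxy.

Given $S$, the pairs $(H_i,\xi_i)$ of the free users are independent. The law $\nu_i$ of $H_i$ is the original law with peaks reweighted by $1-\alpha$, and then normalized. On peaks it is no larger than the original law, so it satisfies (7). Given $H_i$, we have $\xi_i=1$ with probability $\alpha$ if $H_i$ is ordinary, and $\xi_i=0$ if it is a peak.

Put $q_i=\nu_i(\mathcal P)$ and $\alpha_i=\alpha(1-q_i)$. Then
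$$q_i\le\int_{\mathcal P}e^{\psi(g)+2}\,d\nu_i\le\alpha^2,\qquad\alpha_i-q_i\ge\alpha/2.\tag{9}$$

The monitors serve to estimate the combined signal of the ordinary users. Define
$$A(y)=\sum_{\substack{i\text{ not free}\\H_i\in\mathcal P}}v_i(H_i,y)+\frac1a\sum_{\substack{i\text{ monitor}\\H_i\notin\mathcal P}}v_i(H_i,y).$$
Then
$$Y-A(Y)=Z+W_0+\sum_{\substack{i\text{ free}\\H_i\in\mathcal P}}H_iX_i,\qquad W_0=\sum_{i:\,H_i\notin\mathcal P}\Big(1-\frac{\mathbf 1\{i\text{ monitor}\}}a\Big)H_iX_i.\tag{10}$$
The labels are independent of the signals, so the cross terms in $\|W_0\|^2$ have mean zero. Hence
$$E\|W_0\|^2\le\theta\mathcal E/a.\tag{11}$$

The proxies serve to simulate the remaining peaks. Independently for each free proxy, let $V_i$ have law $\nu_i/\alpha_i$ on $\mathcal P$, and let $V_i=\emptyset$ with the remaining probability. For other free users let $V_i=\emptyset$. Set $v_i(\emptyset,y)=0$.

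By Appendix A, there is a probability density $\kappa$ on $\mathbb C^{r\times T}$ such that
$$-\log\kappa(W)\le rT\log(\pi e)+(T+r)\log\det(I+WW^\dagger/T).\tag{12}$$
Define
$$Q(y)=E_V\,\kappa\Big(y-A(y)-\sum_iv_i(V_i,y)\Big).$$
Each column is shifted by a function of earlier columns, so $Q$ integrates to one. It uses only the permitted information.

Write $H=(H_1,\dots,H_K)$. The differential entropy of $Y$ given $H$ is $rT\log(\pi e)$, and $S$ is a function of $O$. Therefore
$$E\log\frac{p(Y\mid O)}{Q(Y)}=I(O;Y\mid S)-I(H;Y\mid S)-E\log Q(Y)-rT\log(\pi e).\tag{13}$$
Both informations are finite, since $E\|Y\|<\infty$ by (7) and Cauchy–Schwarz.

In the next two subsections we condition on $S$ and omit it from the notation. The index $i$ ranges over free users, and $\mathcal E_i=E\|X_i\|^2$.

### 4.3 Posterior Estimates

Let $f_i$ be the density, relative to $\nu_i$, of the law of $H_i$ given $(Y,H_{<i})$. The chain rule gives
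$$I(H;Y)=\sum_iE\Delta_i,\qquad\Delta_i=\int(f_i\log f_i-f_i+1)\,d\nu_i.\tag{14}$$
The integrand is nonnegative.

Call a peak $h$ *exposed* if $f_i(h)>e^{\psi(g(h))+2}$, and *concealed* otherwise. Denote these random sets by $\mathcal J_i$ and $\mathcal C_i$, respectively. Define
$$\gamma_i=\int_{\mathcal J_i}f_i\,d\nu_i,\qquad\beta_i=\int_{\mathcal C_i}f_i\,d\nu_i,\qquad b_i=\frac1{1-q_i}\int_{\mathcal P^c}f_i\,d\nu_i.$$
By (9), $\beta_i\le\alpha^2$ and $b_i\le2$. The errors below are controlled by
$$\Xi_i=\frac{(\beta_i-q_i)^2}{\alpha}+\alpha(1-b_i)^2.$$

**Claim 3.** *We have*
$$E\,\Xi_i\le80\alpha\mathcal E_i+10\alpha E\gamma_i,\qquad I(O;Y)\le\sum_i\big(\alpha\theta\mathcal E_i+2E\,\Xi_i\big).$$

*Proof.* Fix $i$ and drop the subscript where no confusion arises. Condition on $H_{<i}$. Let $p_h$ be the density of $Y$ given $H_i=h$, and let $\mathcal E(h)$ be the corresponding mean energy of user $i$. Let $p_o$ and $\mathcal E_o$ be their averages over ordinary $h$. With $\bar p=\int p_h\,d\nu$, we have
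$$f(h)=p_h(Y)/\bar p(Y),\qquad b=p_o(Y)/\bar p(Y).$$

Let $p_\emptyset$ be the output density when user $i$ is muted and the other strategies are unchanged. Given all channels and all earlier columns, muting only shifts the mean of the next Gaussian column. The chain rule and convexity of relative entropy give
$$D(p_h\|p_\emptyset)\le g(h)\mathcal E(h),\qquad D(p_o\|p_\emptyset)\le\theta\mathcal E_o.\tag{15}$$

Set $\eta=\int_{\mathcal C}|f-b|\,d\nu$. On $\mathcal C$, both $f$ and $b$ are at most $e^{\psi(g)+2}$. By Cauchy–Schwarz and (7),
$$\eta^2\le\int_{\mathcal C}g(\sqrt f+\sqrt b)^2d\nu\int_{\mathcal C}\frac{(\sqrt f-\sqrt b)^2}g\,d\nu\le4\alpha^2\int_{\mathcal P}\frac{(\sqrt f-\sqrt b)^2}g\,d\nu.$$
The triangle inequality, (2) and (15) give
$$E\big(\sqrt{f(h)}-\sqrt b\big)^2=\int(\sqrt{p_h}-\sqrt{p_o})^2\le2g(h)\mathcal E(h)+2\theta\mathcal E_o.$$
Divide by $g(h)$ and integrate over $\mathcal P$, using $g>\theta$ and $q\le1-q$. Averaging over $H_{<i}$, we obtain
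$$E\eta^2\le8\alpha^2\mathcal E_i.\tag{16}$$

The identity $1=(1-q)b+\beta+\gamma$ gives
$$1-b=\big(\beta-b\nu(\mathcal C)\big)+\gamma-b\nu(\mathcal J).$$
Since $0\le b\nu(\mathcal J)\le\gamma$, we get $|1-b|\le\eta+\gamma$. Also,
$$\beta-q=\big(\beta-b\nu(\mathcal C)\big)+(b-1)\nu(\mathcal C)-\nu(\mathcal J).$$
Since $\nu(\mathcal J)\le\min\{q,\gamma\}$, we get $|\beta-q|\le2\eta+2\sqrt{q\gamma}$. Hence $\Xi\le10\eta^2/\alpha+10\alpha\gamma$. Together with (16), this proves the first assertion.

For the second, let $O_i$ consist of $\xi_i$, together with $H_i$ when $\xi_i=1$. The pairs $(H_i,\xi_i)$ are independent. Moreover, $\xi_{<i}$ is independent of $(O_i,Y)$ given $H_{<i}$. Thus
$$I(O;Y)\le\sum_iI(O_i;Y\mid H_{<i}).$$
The $i$th term equals
$$E\Big[\alpha\int_{\mathcal P^c}f\log\frac fb\,d\nu+D\big(\mathrm{Bern}(\alpha_ib)\,\|\,\mathrm{Bern}(\alpha_i)\big)\Big].$$
By (2), the Bernoulli divergence is at most $2\alpha(1-b)^2\le2\Xi$. By (3) and (15), the mean of the integral is
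$$E\int_{\mathcal P^c}D(p_h\|p_o)\,d\nu\le E\int_{\mathcal P^c}D(p_h\|p_\emptyset)\,d\nu\le\theta\mathcal E_i.\qquad∎$$

### 4.4 Assigning Peaks to Proxies

We now draw a second explanation $\tilde H$ of the same output. It has the correct posterior law, but is coupled to the labels so that concealed peaks fall on proxies wherever this is affordable. Users that are not free keep their channels.

A tilde denotes a function of $(S,Y,H)$ evaluated at $(S,Y,\tilde H)$. This applies, in particular, to $f_i$, $X_i$, $Z$ and $W_0$.

**Claim 4.** *There are a random $\tilde H$ and a random set $\mathcal U$ of free users such that $(Y,\tilde H)$ has the law of $(Y,H)$, every $i\in\mathcal U$ has $\tilde H_i\in\mathcal P$, and $\Pr(i\in\mathcal U)\ge E\gamma_i$. Moreover, with*
$$W=\tilde Z+\tilde W_0+\sum_{i\in\mathcal U}\tilde H_i\tilde X_i,$$
*we have*
$$-E\log Q(Y)-I(H;Y)\le-E\log\kappa(W)-E\sum_{i\in\mathcal U}\big(\psi(\tilde g_i)+1\big)+9\sum_iE\,\Xi_i.$$

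*Proof.* Define $c_i$ by $\Pr(\xi_i=1\mid Y,\xi_{<i})=\alpha_ic_i$. Conditioning also on $H_{<i}$ changes this probability to $\alpha_ib_i$. Thus $c_i=E[b_i\mid Y,\xi_{<i}]$, and
$$E(1-c_i)^2\le E(1-b_i)^2.\tag{17}$$

*Construction.* Suppose $\tilde H_{<i}$ has been drawn, so that $\tilde f_i$ is known. Let $\mathcal L_i=\tilde{\mathcal C}_i$ if $c_i\ge1/2$, and let $\mathcal L_i$ be empty otherwise. Put $\lambda_i=\int_{\mathcal L_i}\tilde f_i\,d\nu_i$. Using fresh randomness, proceed as follows.

- If $\xi_i=1$, then with probability $\lambda_i/(\alpha_ic_i)$ draw $\tilde H_i$ from $\tilde f_i\nu_i$ conditioned on $\mathcal L_i$, and set $V_i^*=\tilde H_i$. This probability is less than one by (9).
- In every other case, draw $\tilde H_i$ from $\tilde f_i\nu_i$ conditioned on the complement of $\mathcal L_i$, and set $V_i^*=\emptyset$.

The earlier draws use only $(Y,\xi_{<i})$ and fresh randomness. Given $(Y,\xi_{<i},\tilde H_{<i})$, therefore, $\xi_i=1$ still has probability $\alpha_ic_i$. The first case has probability exactly $\lambda_i$, so $\tilde H_i$ has conditional law $\tilde f_i\nu_i$. By induction, $(Y,\tilde H)$ has the required law.

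Let $\mathcal U=\{i:\tilde H_i\in\mathcal P\setminus\mathcal L_i\}$. Exposed peaks never belong to $\mathcal L_i$, so $\Pr(i\in\mathcal U)\ge E\gamma_i$. By (10),
$$Y-A(Y)-\sum_iv_i(V_i^*,Y)=W.$$

*Cost of the construction.* Apply the Gibbs inequality to $Q(Y)$, taking $\pi'$ to be the law of $V^*$ given $(O,Y)$. Expand its relative entropy by the chain rule. By convexity, conditioning the $i$th term also on $\tilde H_{<i}$ can only increase it. Averaging over $\xi_i$ then gives
$$-E\log Q(Y)\le-E\log\kappa(W)+\sum_iE\,\Pi_i,\tag{18}$$
where
$$\Pi_i=\int_{\mathcal L_i}\tilde f_i\log\frac{\tilde f_i}{c_i}\,d\nu_i+(\alpha_ic_i-\lambda_i)\log\frac{\alpha_ic_i-\lambda_i}{c_i(\alpha_i-q_i)},$$
and $\Pi_i=0$ if $c_i=0$. We show that
$$\Pi_i-\tilde\Delta_i\le-\int_{\mathcal P\setminus\mathcal L_i}\tilde f_i\,\big(\psi(g)+1\big)\,d\nu_i+\frac{9(\tilde\beta_i-q_i)^2}\alpha+\alpha(1-c_i)^2.\tag{19}$$
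In this calculation we omit tildes and subscripts, except in $\alpha_i$.

Suppose first that $c\ge1/2$. Then $\lambda=\beta$ and $c(\alpha_i-q)\ge\alpha/4$. By (2),
$$\Pi\le\int_{\mathcal C}f\log f\,d\nu-\beta\log c+cq-\beta+\frac{4(cq-\beta)^2}\alpha.$$
Restricting the integral in (14) to peaks, and using the definition of $\mathcal J$,
$$\Delta\ge\int_{\mathcal C}f\log f\,d\nu-\beta+q+\int_{\mathcal J}f\,\big(\psi(g)+1\big)\,d\nu.$$
Subtract, and use $-\log c\le(1-c)+2(1-c)^2$. Apart from the integral over $\mathcal J$, what remains is at most
$$(\beta-q)(1-c)+2\beta(1-c)^2+\frac{8(\beta-q)^2+8q^2(1-c)^2}\alpha.$$
The first term is at most $(\beta-q)^2/(2\alpha)+\alpha(1-c)^2/2$. Since $\beta,q\le\alpha^2$, (19) follows.

Suppose next that $c<1/2$. Then $\mathcal L$ is empty, and
$$\Pi=\alpha_ic\log\frac{\alpha_i}{\alpha_i-q}\le2cq\le q.$$
Apply the inequality $f\log f-f\ge fx-e^x$ with $x=\psi(g)+2$. By (9),
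$$\Delta\ge\int_{\mathcal P}f\,\big(\psi(g)+2\big)\,d\nu-\alpha^2+q.$$
Here $\alpha^2\le\alpha(1-c)^2$, so (19) holds again.

The mean of the integral in (19) is $E[\psi(\tilde g_i)+1;\ i\in\mathcal U]$. Sum over $i$, and use (14), (17), (18) and the equality of laws. ∎

### 4.5 The Remaining Signal

Insert Claims 3 and 4 into (13). The error terms belonging to user $i$ total at most
$$\alpha\theta\mathcal E_i+11E\,\Xi_i-\Pr(i\in\mathcal U)\le881\alpha\theta\mathcal E_i+(110\alpha-1)\Pr(i\in\mathcal U)\le900\alpha\theta\mathcal E_i.$$
Put $G=\sum_{i\in\mathcal U}\tilde g_i$. Concavity gives $\sum_{i\in\mathcal U}\psi(\tilde g_i)\ge\psi(G)$. Averaging over $S$ and using (12), we find
$$E\log\frac{p(Y\mid O)}{Q(Y)}\le E\big[(T+r)\log\det(I+WW^\dagger/T)-\psi(G)\big]+900\alpha\theta\mathcal E.\tag{20}$$

Define
$$\Omega=\frac{\|\tilde Z+\tilde W_0\|^2}{rT},\qquad \Sigma=\frac1T\sum_{i=1}^K\|\tilde X_i\|^2.$$
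The equality of laws and (11) give $E\Sigma=\mathcal E/T$ and $E\Omega\le2+2\theta\mathcal E/(aT)$.

The sum of the singular values of $\tilde H_i\tilde X_i$ is at most $\|\tilde H_i\|\|\tilde X_i\|$. By the triangle and Cauchy–Schwarz inequalities, the $r$ singular values $s_j$ of $W/\sqrt T$ (padded with zeros if $T<r$) have average at most $\sqrt\Omega+\sqrt{G\Sigma}/r$. Since $1+s_j^2\le(1+s_j)^2$, the inequality of arithmetic and geometric means gives
$$\begin{aligned}\det(I+WW^\dagger/T)^{1/r}&\le\Big(1+\sqrt\Omega+\frac{\sqrt{G\Sigma}}r\Big)^2\\&\le(1+\varepsilon)\Big(\frac{2(1+\Omega)}\varepsilon+\frac{G\Sigma}{r^2}\Big)\\&\le(1+\varepsilon)(u+G)\Big(\frac{2(1+\Omega)}{\varepsilon u}+\frac\Sigma{r^2}\Big).\end{aligned}$$

Substitute this into (20), and apply Jensen's inequality to the logarithm of the last factor. It remains to check that
$$E\big[r'\log(u+G)-\psi(G)/T\big]\le\Gamma.$$
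The first bound in $\Gamma$ holds pointwise. The second follows from Jensen's inequality, because $EG\le\sum_iE[g_i;\,g_i>\theta]$. This proves (8), and with it Theorem 1. ∎

## 5 System Capacity

We can now match the two bounds.

**Theorem 2.** *Consider Rician users, with $r,t,B$ and $\rho>0$ fixed. Let $L=\min\{T,\log K_{\rm eff}\}$. The implied constants below depend only on $r,t,B,\rho$.*

*(i) As $T\to\infty$, uniformly in the number of users and in their powers,*
$$C\le r\log\frac{\rho T}{er}+O(T^{-1/10}).$$

*(ii) As $L\to\infty$, the distributed algorithm achieves the sum rate*
$$r\log\frac{\rho L}r-\frac{rL}T-O(L^{-1/4}).$$
*In particular, whenever $K_{\rm eff}\ge e^T$,*
$$C=r\log\frac{\rho T}{er}+O(T^{-1/10}).$$

*(iii) If all $\rho_i$ are equal, then $C=r\log L+O(\log\log L)$ as $L\to\infty$.*

*Proof.* (i) In Theorem 1, take
$$\varepsilon=T^{-1/10},\quad\theta=T^{3/10},\quad a=\alpha=T^{-2/5},\quad u=\varepsilon T,\quad\psi(G)=(1-3\varepsilon)G.$$
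By (1) and $g\le e^{\varepsilon g}/\varepsilon$, the left side of (7) is at most
$$e^2\varepsilon^{-1}\exp\big(-T^{1/5}+(rt+B^2)T^{1/10}\big).$$
This is below $\alpha^2$ for large $T$. Both $\alpha\theta$ and $(1+\theta\rho/a)/(\varepsilon u)$ are $O(\varepsilon)$. Maximizing over $u+G$ gives
$$\Gamma\le r'\log\frac{r'T}{(1-3\varepsilon)e}+\varepsilon.$$
Therefore $\Phi(\rho)\le r\log(\rho T/(er))+O(\varepsilon)$. Dividing by $(1-\alpha)^2$ adds only $O(\alpha\log T)=O(\varepsilon)$.

(ii) Consider the $j$-good vectors with $|h_j|^2\le\tau+1$. They occupy volume $\pi^r\tau^{1-r}/(r-1)!$. For $\tau\ge1$, the density of the first channel column on this set is at least
$$\pi^{-r}\exp\big(-(\sqrt{\tau+2}+B)^2\big).$$
We may thus take $q=e^{-\tau-c\sqrt\tau}$ in Proposition 1, for some $c=c(r,B)\ge1$.

Choose $\tau=L-2c\sqrt L$. For large $L$, we have $\log(1/q)\le L$ and $rm\le e^L\le K_{\rm eff}$. Now (5) gives the stated rate. When $L=T$, it matches (i).

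(iii) The lower bound follows from (ii). If $\log K\ge T$, the upper bound follows from (i). Otherwise, take
$$\psi=0,\quad\theta=8\log K,\quad\alpha=1/\theta,\quad a=1/\log\log K,\quad\varepsilon=1,\quad u=\theta/a.$$
By (1),
$$E[g_i;\,g_i>\theta]\le4e^{-\theta/4}E\,e^{g_i/2}=O(K^{-2}).$$
For large $K$, condition (7) holds and $\Gamma\le r'\log(u+1)$. The other terms of $\Phi$ are $O(1)$. Since $T>\log K$, Theorem 1 gives $C\le r\log\log K+r\log\log\log K+O(1)$. ∎

*Remark.* The threshold that attains the ceiling is $\tau\sim T$, however many further users are present. Each of the $r$ winners then spends about one nat per symbol on its identity. This accounts for the factor $1/e$ inside the logarithm.

### 5.1 General Fading Laws

Saturation requires neither Gaussian fading nor long slots.

**Corollary 1.** *Fix $r$, $\rho$ and any $T\ge1$. Suppose that $E\,g_i^{\,d}\le B_0$ for all users, where $d>r(T+r)+1$. Then $C$ is bounded by a constant depending only on $r,T,\rho,d,B_0$.*

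*Proof.* Take $\psi(G)=r(T+r)\log(1+G)$, $u=\varepsilon=1$, $a=1/2$ and $\alpha=1/200$. Then $\Gamma\le0$. The moment assumption gives (7) for a level $\theta$ depending only on $r,T,d,B_0$. ∎

### 5.2 Heavier Tails

Theorem 1 is also sharp for single-antenna Weibull fading with tails at least as heavy as Rayleigh. In that case, the ceiling replaces the largest gain among the users by the $L^T$ norm of one user's gain.

**Corollary 2.** *Suppose all nodes have one antenna and $\Pr(g_i>x)=e^{-x^\omega}$, with $\omega\in(0,1]$ and $\rho>0$ fixed. As $T\to\infty$, the supremum of $C$ over all numbers of users and all divisions of $\rho$ is*
$$\log\big(\rho\,(E\,g_1^T)^{1/T}\big)+o(1)=\log\rho+\frac1\omega\log\frac T{e\omega}+o(1).$$

*Proof.* The two expressions agree by Stirling's formula. Proposition 1, with $\tau=(T/\omega)^{1/\omega}$ and $q=e^{-T/\omega}$, gives the lower bound.

For the upper bound, take
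$$\varepsilon=T^{-1/10},\quad\theta=T^{3/(10\omega)},\quad\alpha=\varepsilon/\theta,\quad a=T^{-2/5},\quad u=\varepsilon T^{1/\omega},\quad\psi(G)=(1-3\varepsilon)G^\omega.$$
The left side of (7) equals $e^2\int_{T^{3/10}}^\infty x^{1/\omega}e^{-3\varepsilon x}dx$, which decays faster than any power of $T$. Again, $\alpha\theta$ and $(1+\theta\rho/a)/(\varepsilon u)$ are $O(\varepsilon)$. Finally, $G^\omega\ge(u+G)^\omega-u^\omega$ gives
$$\Gamma\le\frac{r'}\omega\log\frac{r'T}{(1-3\varepsilon)e\omega}+\varepsilon^\omega.$$
Substitution in Theorem 1 completes the proof. ∎

## 6 Conclusion

When the receiver must learn everything through the uplink, multi-user diversity at fixed total power is limited by the coherence time. For independent Rician users as in Section 2.2, the limit is $r\log(\rho T/(er))+o(1)$. Thresholds, mini-slots and an explicit name in each packet attain it, given exponentially many users. Centralized control, joint decoding and perfect output feedback cannot raise it by more than a vanishing amount.

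For equal SNRs and $\log K<T$, our bounds determine the leading term and leave a gap of $O(\log\log\log K)$. We have not treated fading that is dependent across users or slots, or direct links between users.

## Appendix A

We construct the density in (12). Let $W$ have $j$ rows, let $w$ be its last row, and let $W'$ consist of the others. With $\Theta=I_T+W'^\dagger W'$,
$$\det(I+WW^\dagger)=\det\Theta\cdot(1+w\Theta^{-1}w^\dagger).$$
A linear change of variables and a beta integral give
$$\int_{\mathbb C^T}(1+w\Theta^{-1}w^\dagger)^{-(T+j)}\,dw=\det\Theta\cdot\frac{\pi^T(j-1)!}{(T+j-1)!}\le\det\Theta\cdot\frac{\pi^T}{T!}.$$
Since $\det\Theta=\det(I+W'W'^\dagger)$, integrating one row lowers both the number of rows and the exponent by one. Induction on $j$, followed by rescaling, yields
$$\int_{\mathbb C^{r\times T}}\det(I+WW^\dagger/T)^{-(T+r)}\,dW\le\Big(\frac{(\pi T)^T}{T!}\Big)^r\le(\pi e)^{rT}.$$
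Normalizing this integrand gives a density $\kappa$ that satisfies (12). ∎
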